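\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Tight Bound for Online Budget Allocation\\with Multiple Advertisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Budgeted influence maximization asks how to divide a marketing budget among the members of a social network, when the effect of paying an individual may depend on the amount in an arbitrary monotone way. Avigdor-Elgrabli, Blocq, Gamzu and Orda modeled this question by submodular functions over the integer lattice, and studied a multi-player variant and a random-order online variant. We combine the two variants. We determine the optimal competitive ratio when no single agent is dominant and the algorithm observes the marginal influence of each possible assignment to the arriving agent. The answer is $2-\sqrt2\approx0.586$.

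On the positive side, we give a pricing algorithm that approaches this ratio for every monotone submodular function over the integer lattice and every fixed number of advertisers. It needs no diminishing returns in the budget of an agent. The algorithm spends at a linearly decreasing rate, and stops after a $2-\sqrt2$ fraction of the arrivals. The earlier algorithm for this regime has a guarantee that tends to $1/20$, for one advertiser and with more information.

On the negative side, we prove that no algorithm with marginal feedback achieves a better ratio for all numbers of advertisers. The bound is unconditional, and already holds for coverage functions with unit capacities.
\end{abstract}

\section{Introduction}
A viral marketing campaign pays a few individuals in the hope that they will influence many others. In the formulation of Kempe, Kleinberg and Tardos~\cite{KKT}, the only decision about an individual is whether to target her. Alon, Gamzu and Tennenholtz~\cite{AGT} and Soma et al.~\cite{Soma} added the decision of how much to spend. Avigdor-Elgrabli et al.~\cite{ABGO} joined such budgets with propagation in the network, and showed that the resulting influence functions are monotone and submodular over the integer lattice. These functions need not have diminishing returns in any single coordinate: a small discount may achieve nothing while a larger one starts a cascade.

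Avigdor-Elgrabli et al.\ obtained three guarantees. Offline, a $1-1/e$ fraction of the optimal influence can be found efficiently. When several advertisers compete, every equilibrium attains half of the optimal total influence. When the agents arrive in a random order and must be paid on the spot, one advertiser can secure a $1/(15e)$ fraction. Part of the loss in the last result is unavoidable, since one agent may carry all the value, and finding her is the secretary problem. In a large campaign, however, each individual accounts for a tiny share of the outcome. What does it cost to decide online in that case?

As an example, think of a platform that runs referral campaigns for several advertisers, each with a prepaid budget. When a user visits, the platform may offer her rewards of various sizes on behalf of any of them. It can estimate how much each combination of rewards would add to the reach achieved so far, and it must commit before she leaves. The difficulty is that an attractive reward may only reach people whom a later visitor would have reached almost for free. Random order limits this risk, but the usual way of exploiting it does not apply. An agent who is rejected leaves no trace in the solution, whereas an agent who receives a smaller reward than she should have changes all subsequent marginal values.

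\subsection{Our results}
We study the online model of~\cite{ABGO} with the $M$ budgets and the social objective of their multi-player model. Following their notation, $\beta$ is the largest fraction of the optimum that one agent can generate alone. The algorithm has \emph{marginal feedback}: it sees the exact marginal influence of every possible assignment to the arriving agent, given its current allocation.

\smallskip\noindent{\bf An online algorithm.}
We develop an algorithm whose competitive ratio tends to $2-\sqrt2$ as $\beta\to0$, for every fixed $M$ (Theorem~\ref{thm:alg}). It keeps a price for each budget, and gives every agent the assignment that maximizes marginal influence minus price. The key ingredient is the spending schedule. The prices are steered so that the spending rate is proportional to the fraction of agents yet to come, starting at $1+\sqrt2$ times the uniform rate. With this schedule, two simple lower bounds on the gain from an arrival combine into a telescoping sum. The resulting online guarantee exceeds the $1/2$ guaranteed at an offline equilibrium.

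\smallskip\noindent{\bf A matching hardness result.}
We prove that for every $\varepsilon>0$ there is an $M$ for which no algorithm with marginal feedback is $(2-\sqrt2+\varepsilon)$-competitive, however small $\beta$ is and however long the algorithm runs (Theorem~\ref{thm:hard}). Hence the optimal ratio in this setting is $2-\sqrt2$, strictly below the familiar $1-1/e$. The same value is optimal for one advertiser whose agents arrive in groups (Section~\ref{sec:groups}).

\smallskip\noindent{\bf Scope.}
The introduction of~\cite{ABGO} describes the online setting in terms of marginal feedback, but its formal model also allows the evaluation of hypothetical allocations to past agents. Our algorithm works in both models. Our hardness result concerns marginal feedback only, and uses many advertisers. We do not determine the optimal ratio when hypothetical allocations can be evaluated, or when $M=1$ and the agents arrive one at a time.

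\subsection{Related work}
Multi-player budget allocation was studied by Maehara, Yabe and Kawarabayashi~\cite{MYK} under a concavity assumption, which was removed in~\cite{ABGO}. The online algorithm of~\cite{ABGO} has a component for light agents with ratio $(1-\sqrt\beta)^2/20$. It builds on work on the submodular knapsack secretary problem~\cite{BHZ,FNS}, which is the case of one advertiser and one useful budget level per agent. Klimm and Knaack~\cite{KK} recently obtained $1/\sqrt e-1/2\approx0.107$ for that problem, and $2/\sqrt e-1\approx0.213$ in large markets, without computational restrictions. Their results extend to many budgets when each item goes to at most one of them, a constraint that is absent here. The submodular secretary problem with a cardinality constraint is studied in~\cite{KT,ASS,ABHM}; there, each arrival calls for a single yes-or-no decision.

Several of our tools are standard. Enforcing budgets through prices that react to past spending is common in online allocation~\cite{AD,BLM}, where the target is usually a uniform spending rate. Bounding the value of rejected options by their price is the basis of threshold algorithms for streams~\cite{BMKK}. Tracking the residual value of the part of the optimum that has not yet arrived underlies the random-order analyses of greedy by Korula, Mirrokni and Zadimoghaddam~\cite{KMZ} and by Buchbinder et al.~\cite{BFFG}.

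The constant $2-\sqrt2$ has appeared in other submodular problems, including randomized composable core-sets~\cite{MZ} and the streaming lower bound of Huang et al.~\cite{HKMY}. Our hard instance uses the same numerical trade-off as the latter: marginal values decline linearly, and a cheap element cancels their excess. That bound relies on adversarial order and limited memory. Here the order is random, and the valuable options are hidden by a different mechanism.

\section{Preliminaries}
There are $M$ players (advertisers) and $n$ agents. An allocation is a matrix $b\in\N^{M\times n}$, whose column $b_j\in\N^M$ lists the amounts that the players give to agent $j$. For $x\in\N^M$, we write $x\chi_j$ for the allocation that gives $x$ to agent $j$ and nothing to the others. The players have positive budgets $B=(B^1,\dots,B^M)$, and agent $j$ has a capacity vector $c_j\in\N^M$. An allocation is \emph{feasible} if $b_j\le c_j$ for all $j$ and $\sum_j b_j^i\le B^i$ for all $i$.

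The total influence is a monotone function $F:\N^{M\times n}\to\mathbb R_+$ with $F(0)=0$. It is \emph{submodular over the integer lattice}, that is, $F(x)+F(y)\ge F(x\vee y)+F(x\wedge y)$, where $\vee$ and $\wedge$ are the coordinate-wise maximum and minimum. This class includes the social function of the multi-player Budgeted Triggering model~\cite{ABGO}. Let $\opt>0$ be the maximum of $F$ over feasible allocations, and put
\[
F(z\mid b)=F(b\vee z)-F(b),\qquad w_j=F(c_j\chi_j),\qquad \beta=\max_j w_j/\opt .
\]

\begin{lemma}\label{lem:basic}
If $x\le y$ then $F(z\mid x)\ge F(z\mid y)$ for every $z$. Consequently:
\begin{enumerate}
\item[(a)] $F(z_1\vee\dots\vee z_k\mid b)\le\sum_\ell F(z_\ell\mid b)$.
\item[(b)] Zeroing a set $J$ of columns of a feasible allocation loses at most $\sum_{j\in J}w_j$.
\item[(c)] Zeroing each column of $b$ independently with probability $\varepsilon$ leaves an expected value of at least $(1-\varepsilon)F(b)$.
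\end{enumerate}
\end{lemma}
\begin{proof}
Submodularity and monotonicity give $F(x\vee z)+F(y)\ge F(y\vee z)+F((x\vee z)\wedge y)\ge F(y\vee z)+F(x)$. Parts (a) and (b) follow by adding one term at a time. For (c), write $F(b)$ as the sum of the marginal values of its columns in a fixed order. The marginal value of a surviving column cannot decrease when other columns are zeroed.
\end{proof}

\begin{definition}
An online algorithm with \emph{marginal feedback} knows $n$ and $B$. The instance is fixed in advance, and the agents arrive in a uniformly random order. When agent $j$ arrives and the current allocation is $b$, the algorithm learns $c_j$ and the values $F(x\chi_j\mid b)$ for all $x\le c_j$. It then chooses $b_j$ irrevocably, keeping the allocation feasible. It is \emph{$\gamma$-competitive} on an instance if its final allocation satisfies $\E[F(b)]\ge\gamma\cdot\opt$.
\end{definition}

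As in~\cite{FNS,ABGO}, we may assume that the agents have independent uniform arrival times $t_j\in(0,1)$. The algorithm can create such times by sorting $n$ uniform samples and handing them out in order.

\section{An Online Algorithm}
\begin{theorem}\label{thm:alg}
For every $\varepsilon\in(0,1/25]$, there is an online algorithm with marginal feedback that is $(2-\sqrt2-6\varepsilon)$-competitive on every instance with $\beta\le\varepsilon^4/M^2$.
\end{theorem}

The algorithm makes one pass over the feedback of each agent, so for fixed $M$ its running time is polynomial in $n$ and the capacities. We have not optimized the dependence on $\varepsilon$ and $M$.

We first describe the main component, \emph{front-loaded pacing} (FP). It receives a number $\mu>0$, which should be thought of as an upper bound on the influence of a relevant agent. Set
\[
g=\sqrt2-1+2\varepsilon,\qquad T=1-g,\qquad r=\frac{1+\varepsilon}{1-\varepsilon},\qquad \theta(t)=\frac{g}{1-t}.
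\]
The function $\theta$ increases from $g$ to $1$ on $[0,T]$, and satisfies $\theta'(t)=\theta(t)/(1-t)$. The \emph{slack} and the \emph{price} of player $i$ at time $t$ are
\[
y^i(t)=\varepsilon+rt-\sum_{j:\,t_j\le t}\theta(t_j)\frac{b^i_j}{B^i},
\qquad
\lambda^i(t)=\frac{\mu}{\varepsilon B^i\,y^i(t)^2}.
\]
We write $b(t)$ for the allocation at time $t$, and use $t^-$ for values just before time $t$.

\begin{algorithm}[ht]
\DontPrintSemicolon
$b\leftarrow0$\;
\For{\emph{every agent $j$ with $t_j\le T$, in order of arrival}}{
\If{$F(c_j\chi_j\mid b)\le\mu$}{
$b_j\leftarrow$ a maximizer of $F(x\chi_j\mid b)-\ip{\lambda(t_j^-)}{x}$ over $0\le x\le c_j$\;}}
\Return $b$
\caption{Front-Loaded Pacing (FP), with parameter $\mu$}
\end{algorithm}

Keeping the slack constant amounts to spending at a rate of about $B^i/\theta(t)=(1-t)B^i/g$. Over $[0,T]$ this adds up to $B^i(1-g^2)/(2g)$, which equals $B^i$ when $g=\sqrt2-1$. We will show that the schedule earns about a $1-g$ fraction of the optimum.

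The complete algorithm obtains $\mu$ from a short sample. While nothing has been allocated, the feedback of agent $j$ reveals $w_j$.

\begin{algorithm}[ht]
\DontPrintSemicolon
allocate nothing to the agents with $t_j\le\varepsilon$\;
$\mu\leftarrow$ the largest $w_j$ among these agents, or $0$ if there are none\;
\lIf{$\mu=0$}{\Return $0$}
run FP on the remaining agents, with arrival times $(t_j-\varepsilon)/(1-\varepsilon)$\;
\caption{Online Budget Allocation}\label{alg:full}
\end{algorithm}

\subsection{Analysis}
We analyze FP for a fixed $\mu>0$, and return to the sample at the end. The first lemma holds for every arrival sequence. It says that the budgets are respected, and that spending keeps up with the schedule when measured at the current prices.

\begin{lemma}\label{lem:pace}
The allocation of FP is feasible. Moreover, for every $\sigma\in[0,T]$,
\[
\sum_{j:\,t_j\le\sigma}\theta(t_j)\ip{\lambda(t_j^-)}{b_j}\ \ge\ (1+\varepsilon)\int_0^\sigma\ip{\lambda(t)}{B}\,dt-\frac{M\mu}{\varepsilon^2}.
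\]
\end{lemma}
\begin{proof}
We always have $y^i\le\varepsilon+rT\le1$. Suppose that the slacks are positive just before agent $j$ receives $x$. Since $x$ is at least as good as $0$, we have $\lambda^ix^i\le\ip\lambda x\le F(x\chi_j\mid b)\le\mu$. Therefore
\begin{equation}\label{eq:step}
\theta(t_j)\,x^i/B^i\le\varepsilon(y^i)^2\le\varepsilon y^i .
\end{equation}
By induction, $y^i\ge\varepsilon(1-\varepsilon)^n$ throughout. In particular, the prices are well defined and bounded.

Let $P(t)=\sum_{t_j\le t}\theta(t_j)b_j^i/B^i$, so that $P(t)\le\varepsilon+rt$. Since $1/\theta(t)=1+(T-t)/g$,
\[
\sum_j\frac{b_j^i}{B^i}=P(T)+\frac1g\int_0^TP(t)\,dt\le\frac\varepsilon g+r\cdot\frac{1-g^2}{2g}.
\]
The function $(1-u^2)/(2u)$ equals $1$ at $u=\sqrt2-1$, and its derivative is at most $-5/2$ on $(0,1/2]$. As $g\le1/2$, its value at $g$ is at most $1-5\varepsilon$. Also, $r\le1+2.1\varepsilon$ and $1/g\le2.5$. The right-hand side is thus less than $1$, which proves feasibility.

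Now consider the potential $\Phi=(\mu/\varepsilon)\sum_i1/y^i$, which starts at $M\mu/\varepsilon^2$. Between arrivals, $\Phi'=-r\ip\lambda B$. If $y^i$ drops by $a$ at an arrival, then by~\eqref{eq:step}, $1/y^i$ grows by at most $a/((1-\varepsilon)(y^i)^2)$. Hence
\[
0\le\Phi(\sigma)\le\frac{M\mu}{\varepsilon^2}-r\int_0^\sigma\ip{\lambda(t)}B\,dt+\frac1{1-\varepsilon}\sum_{t_j\le\sigma}\theta(t_j)\ip{\lambda(t_j^-)}{b_j}.
\]
Multiplying by $1-\varepsilon$ completes the proof.
\end{proof}

Let $\delta=\varepsilon^3/M$. We call a feasible allocation $o$ \emph{admissible} if $o^i_j\le\delta B^i$ for all $i$ and $j$, and $o_j=0$ whenever $w_j>\mu$. Fix such an allocation, independently of the arrival times. Let $R(t)$ be its restriction to the agents with $t_j>t$, and define
\[
V(t)=F(R(t)\mid b(t)).
\]
This is the value that the future part of $o$ could still add. We have $V(0)=F(o)$ and $0\le V(t)\le F(o)$, and $V$ changes only at arrivals. Let $v_j=F(b_j\chi_j\mid b(t_j^-))$ be the gain of the algorithm from agent $j$.

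\begin{lemma}\label{lem:one}
For every agent $j$ with $t_j\le T$, writing $t=t_j$, $\theta=\theta(t)$ and $\lambda=\lambda(t^-)$,
\[
v_j\ \ge\ \theta\,F(o_j\chi_j\mid b(t^-))+(1-\theta)\big(V(t^-)-V(t)\big)+\theta\ip\lambda{b_j}-\ip\lambda{o_j}.
\]
\end{lemma}
\begin{proof}
Let $\Delta(x)=F(x\chi_j\mid b(t^-))$. If $\Delta(c_j)>\mu$ then $w_j>\mu$ by Lemma~\ref{lem:basic}. In this case $o_j=b_j=0$, and both sides vanish. Otherwise, $b_j$ maximizes $\Delta(x)-\ip\lambda x$. Comparing it with $o_j$ gives
\begin{equation}\label{eq:first}
v_j\ge\Delta(o_j)+\ip\lambda{b_j}-\ip\lambda{o_j}.
\end{equation}
Comparing it with $b_j\vee o_j\le b_j+o_j$ gives $\Delta(b_j\vee o_j)\le v_j+\ip\lambda{o_j}$. Put $z=b(t)\vee o_j\chi_j$. By monotonicity and Lemma~\ref{lem:basic},
\[
V(t^-)\le F(z\vee R(t))-F(b(t^-))=\Delta(b_j\vee o_j)+F(R(t)\mid z)\le\Delta(b_j\vee o_j)+V(t).
\]
It follows that
\begin{equation}\label{eq:second}
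v_j\ge V(t^-)-V(t)-\ip\lambda{o_j}.
\end{equation}
Add $\theta$ times~\eqref{eq:first} to $1-\theta$ times~\eqref{eq:second}.
\end{proof}

We now use the random order. In expectation, the first two terms in Lemma~\ref{lem:one} will telescope, and Lemma~\ref{lem:pace} will take care of the other two.

\begin{lemma}\label{lem:main}
For every admissible $o$, the output of FP satisfies $\E[F(b)]\ge(2-\sqrt2-4\varepsilon)F(o)-M\mu/\varepsilon^2$.
\end{lemma}
\begin{proof}
Let $N^i(t)=\sum_{j:\,t_j>t}o^i_j/(1-t)$. Let $\sigma$ be the infimum of the times $t\le T$ at which $N^i(t)>(1+\varepsilon)B^i$ for some $i$, with $\sigma=T$ if there is no such time. Lemma~\ref{lem:conc} in the Appendix shows that $\Pr[\sigma<T]\le2\varepsilon$.

Fix an agent $j$, and let $Z_j(t)$ be either $\theta(t)F(o_j\chi_j\mid b(t^-))$ or $\ip{\lambda(t^-)}{o_j}$. We claim that
\begin{equation}\label{eq:hazard}
\E\big[Z_j(t_j)\mathbf 1\{t_j\le\sigma\}\big]=\E\int_0^\sigma Z_j(t)\frac{\mathbf 1\{t_j>t\}}{1-t}\,dt .
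\end{equation}
To see this, fix the arrival times of all other agents. Let $Z^\circ$ and $\sigma^\circ$ be the values of $Z_j$ and $\sigma$ in the run in which $j$ arrives after time $T$. The actual run agrees with this one before time $t_j$. Since $t_j$ has density $1$ and $\Pr[t_j>t]=1-t$, both sides of~\eqref{eq:hazard} equal $\int_0^{\sigma^\circ}Z^\circ(t)\,dt$.

We sum~\eqref{eq:hazard} over the agents. For the first choice of $Z_j$, the identity $\theta'=\theta/(1-t)$ and Lemma~\ref{lem:basic}(a) give
\begin{equation}\label{eq:A}
\E\sum_{t_j\le\sigma}\theta(t_j)F(o_j\chi_j\mid b(t_j^-))
=\E\int_0^\sigma\theta'(t)\sum_{t_j>t}F(o_j\chi_j\mid b(t))\,dt
\ge\E\int_0^\sigma\theta'(t)V(t)\,dt .
\end{equation}
For the second choice, the definition of $\sigma$ and Lemma~\ref{lem:pace} give
\begin{equation}\label{eq:B}
\E\sum_{t_j\le\sigma}\ip{\lambda(t_j^-)}{o_j}
\le(1+\varepsilon)\,\E\int_0^\sigma\ip{\lambda(t)}B\,dt
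\le\E\sum_{t_j\le\sigma}\theta(t_j)\ip{\lambda(t_j^-)}{b_j}+\frac{M\mu}{\varepsilon^2}.
\end{equation}
Finally, following the quantity $(1-\theta(t))V(t)$ from time $0$ to time $\sigma$ shows that
\begin{equation}\label{eq:C}
\sum_{t_j\le\sigma}(1-\theta(t_j))\big(V(t_j^-)-V(t_j)\big)
=(1-g)F(o)-(1-\theta(\sigma))V(\sigma)-\int_0^\sigma\theta'(t)V(t)\,dt .
\end{equation}
We have $F(b)\ge\sum_{t_j\le\sigma}v_j$. Apply Lemma~\ref{lem:one} to each term, and substitute~\eqref{eq:A}--\eqref{eq:C}. The integrals of $\theta'V$ cancel, leaving
\[
\E[F(b)]\ge(1-g)F(o)-\E\big[(1-\theta(\sigma))V(\sigma)\big]-\frac{M\mu}{\varepsilon^2}.
\]
Since $\theta(T)=1$, the remaining expectation is at most $\Pr[\sigma<T]\,F(o)\le2\varepsilon F(o)$. The lemma follows because $1-g=2-\sqrt2-2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Fix an optimal allocation. Obtain $o$ from it by zeroing the columns of three kinds of agents: those sampled by Algorithm~\ref{alg:full}, those with $w_j>\mu$, and those who receive more than $\delta B^i$ from some player $i$.

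List the agents by decreasing $w_j$. Agents of the second kind precede every sampled agent in this list, so their expected number is at most $1/\varepsilon$. There are at most $M/\delta$ agents of the third kind. By Lemma~\ref{lem:basic}(b,c) and the assumption on $\beta$,
\[
\E[F(o)]\ge(1-\varepsilon)\opt-\Big(\frac1\varepsilon+\frac{M^2}{\varepsilon^3}\Big)\beta\cdot\opt\ge(1-3\varepsilon)\opt .
\]
Condition on the set of sampled agents. This fixes $\mu$ and $o$, the allocation $o$ is admissible, and the rescaled times of the other agents are independent and uniform. Thus the bound of Lemma~\ref{lem:main} holds; it also holds when $\mu=0$, since then $F(o)=0$. As $\mu\le\beta\cdot\opt$, we conclude that
\[
\E[F(b)]\ge\big((2-\sqrt2-4\varepsilon)(1-3\varepsilon)-\varepsilon^2\big)\opt\ge(2-\sqrt2-6\varepsilon)\opt .\qedhere
\]
\end{proof}

\section{A Matching Hardness Result}
In the instances of this section, all capacities are $1$. Each pair of a player and an agent is an \emph{offer}, which costs that player one unit and covers a fixed set of nodes. The influence $F$ is the number of covered nodes. In network terms, this is a deterministic one-step process in which the audience reached through an agent depends on the advertiser.

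\begin{theorem}\label{thm:hard}
For every $\gamma>2-\sqrt2$, there is a number of players $M$ such that the following holds. For every $\beta_0>0$ and every randomized online algorithm with marginal feedback, there is a coverage instance with $M$ players and $\beta\le\beta_0$ on which the algorithm is not $\gamma$-competitive.
\end{theorem}

Every agent will have one valuable offer, hidden among many decoys. A decoy looks equally good only because it covers nodes that a future agent could cover at no cost to the scarce budgets.

Fix a small $\varepsilon\in(0,1/10)$ and an integer $s\ge1/\varepsilon^2$. Put $d=\lceil\sqrt2\,s\rceil$ and $A=d(d+1)/2$. Let $m=ps+1$, where the integer $p\ge1/\varepsilon$ is sufficiently large in terms of $\varepsilon$ and $s$. There are $M=p+2$ players, numbered $0,\dots,p+1$. The agents form $L$ \emph{communities} of $m$ agents each, where $L\ge4/\beta_0$. Player $0$ has budget $Lm$, and every other player has budget $Ls$.

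Each agent owns a separate \emph{territory}, which consists of two kinds of nodes:
\begin{itemize}
\item $A$ \emph{inner} nodes, indexed by the pairs $(k,v)$ with $0\le k\le v<d$.
\item $s(d+s)$ \emph{outer} nodes, divided into \emph{cells} $0,\dots,d+s-1$ of $s$ nodes each.
\end{itemize}
Agent $j$ has the following $p+2$ offers.
\begin{itemize}
\item Her \emph{base} offer covers all the inner nodes of her territory.
\item Her \emph{genuine} offer covers all the outer nodes of her territory.
\item She has $p$ \emph{decoys}. Partition the other $m-1$ agents of her community uniformly at random into $p$ blocks of size $s$. Give each block an independent uniform \emph{label} $(k,u)$ with $0\le k\le u<d$. In the territory of each agent in the block, the corresponding decoy covers cell $k$ and the inner nodes $(k,v)$ with $u\le v<d$.
\end{itemize}
The base offer belongs to player $0$. The other $p+1$ offers are assigned to players $1,\dots,p+1$ by a uniformly random permutation. These choices are made independently for all agents before the process starts, and are independent of the arrival order.

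\subsection{Analysis}
Note that $A\ge s^2$ and $d+s\le3s$. An agent covers nodes only in her own community, so $w_j\le m(A+3s^2)\le4mA$. The base offers alone have value $LmA$. Hence every outcome of the construction satisfies $\beta\le4/L\le\beta_0$.

\begin{lemma}\label{lem:opt}
$\E[\opt]\ge Lm\big(A+(1-2\varepsilon)s(d+s)\big)$.
\end{lemma}
\begin{proof}
Buy all base offers. In every community, let each other player buy her genuine offers, up to a limit of $s$. This is feasible. The number $X$ of genuine offers that a player holds in a community is binomial with mean $m/(p+1)\le s$. Thus $\E[(X-s)^+]\le\sqrt{\mathrm{Var}[X]}\le\sqrt s$. The expected number of genuine offers left out in a community is at most $(p+1)\sqrt s\le2m/\sqrt s\le2\varepsilon m$.
\end{proof}

Fix an online algorithm. By the \emph{history} before an arrival, we mean the random bits of the algorithm, together with the identities, order, blocks, labels and permutations of all earlier agents. The history determines the current allocation.

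Consider an agent who has not yet arrived. Only decoys can have covered nodes in her territory, so the number $u$ of her covered cells is at most $d$. If $u=d$, we call her \emph{spent}. Otherwise, her \emph{state} is $(k,u)$, where $k$ is the smallest index of an uncovered cell. Since only $u$ cells are covered, $k\le u$, so a state is also a valid label. In either case, the marginal value of her genuine offer is $s(d+s-u)$.

Suppose that agent $j$ arrives in state $(k,u)$. A decoy of $j$ is a \emph{twin} if its label is $(k,u)$, and all the agents in its block are yet to arrive and are in state $(k,u)$. We call $j$ \emph{exposed} if she is not spent and has fewer than $1/\varepsilon$ twins.

\begin{lemma}\label{lem:hide}
Condition on the history, on the identity, blocks and labels of the arriving agent, and on her feedback. Suppose that she is neither spent nor exposed, and that the algorithm buys $\ell$ of her non-base offers. Then it buys her genuine offer with probability at most $\varepsilon\ell$.
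\end{lemma}
\begin{proof}
Let her state be $(k,u)$, and consider a territory in the block of a twin. Its cell $k$ is uncovered. Its inner nodes $(k,v)$ are uncovered as well, because its owner has not arrived and every decoy that covers one of them also covers cell $k$. The twin therefore adds $s+d-u$ nodes in each of $s$ territories. Its marginal value is exactly that of the genuine offer.

The offers of one agent cover pairwise disjoint sets. Hence her feedback is determined by the marginal value shown for each player. Her permutation is uniform and independent of the history, her blocks and her labels. Given the feedback, the holder of the genuine offer is thus uniform among those players in $\{1,\dots,p+1\}$ who show the value $s(d+s-u)$. There are at least $1/\varepsilon$ such players.
\end{proof}

\begin{lemma}\label{lem:exposed}
If $p$ is sufficiently large in terms of $\varepsilon$ and $s$, the expected number of exposed agents is at most $3\varepsilon Lm$.
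\end{lemma}
\begin{proof}
Fix a community. At most $\varepsilon m$ of its arrivals occur when fewer than $\varepsilon m$ of its agents remain. Consider any other arrival from this community, and condition on the history. The arriving agent is uniform among the remaining ones.

Call a state \emph{rare} if it is held by fewer than $\varepsilon^2m/A$ remaining agents of the community. There are $A$ states, so at most $\varepsilon^2m$ remaining agents are in rare states. The arriving agent is one of them with probability at most $\varepsilon$.

Now condition on her identity, and suppose that she has a state that is not rare. Let $U\ge\varepsilon^2m/A-1$ be the number of other remaining agents of the community in that state. Her blocks and labels are independent of the history, so each of her decoys is a twin with probability
\[
q=\frac1A\binom Us\Big/\binom{m-1}s .
\]
For large $m$, this is at least a constant $q_0>0$ that depends only on $\varepsilon$ and $s$. Given that one decoy is a twin, another is a twin with probability $\frac1A\binom{U-s}s/\binom{m-1-s}s\le q$. So the number of twins has mean $pq$ and variance at most $pq$. Take $p\ge4/(\varepsilon q_0)$. By Chebyshev's inequality, there are at least $pq/2\ge1/\varepsilon$ twins, except with probability $4/(pq)\le\varepsilon$.

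Each of the three exceptions contributes at most $\varepsilon m$ agents per community in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $D$ be the number of non-base offers that the algorithm buys. The budgets imply that $D\le(p+1)Ls\le(1+\varepsilon)Lm$. Let $G$ be the number of genuine offers that it buys from agents who are not spent on arrival. By Lemmas~\ref{lem:hide} and~\ref{lem:exposed},
\[
\E[G]\le\varepsilon\,\E[D]+3\varepsilon Lm\le5\varepsilon Lm .
\]
There are $LmA$ inner nodes in total. A decoy covers $s^2$ outer nodes, the genuine offer of a spent agent adds $s^2$ outer nodes, and any other genuine offer adds at most $3s^2$. Therefore
\[
\E[F(b)]\le LmA+s^2\,\E[D]+3s^2\,\E[G]\le Lm\big(A+(1+16\varepsilon)s^2\big).
\]
As $\varepsilon\to0$, we have $A/s^2\to1$ and $(d+s)/s\to1+\sqrt2$. Together with Lemma~\ref{lem:opt}, this gives
\[
\frac{\E[F(b)]}{\E[\opt]}\le\frac{A+(1+16\varepsilon)s^2}{A+(1-2\varepsilon)s(d+s)}\ \longrightarrow\ \frac2{2+\sqrt2}=2-\sqrt2 .
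\]
Choose $\varepsilon$ and $s$ so that this bound is below $\gamma$, and then choose $p$. This fixes $M$ independently of $\beta_0$ and of the algorithm. Since $\E[F(b)-\gamma\cdot\opt]<0$ over the random instance, the algorithm fails to be $\gamma$-competitive on some fixed instance.
\end{proof}

\subsection{One advertiser with group arrivals}\label{sec:groups}
Both theorems carry over to the single-budget problem of~\cite{ABGO} when the agents are divided into fixed groups that arrive in a random order. Here the feedback covers all assignments to the arriving group, and $\beta$ refers to the influence of a whole group.

For the algorithm, treat a group as one agent with several coordinates. Keep a single slack and a single price, and charge an assignment for the sum of its coordinates. The analysis applies with $M=1$, since the cost of $b_j\vee o_j$ is still at most the sum of the costs of $b_j$ and $o_j$.

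For the hardness result, turn each agent of the construction into a group with one member per offer, retaining the random permutation. A base offer takes effect at one unit of budget, and every other offer takes effect at $K\ge1/\varepsilon$ units. Let the budget be $Lm(K+1)$. The optimum can buy all base and genuine offers, while any algorithm activates $D\le(1+\varepsilon)Lm$ non-base offers. The rest of the proof is unchanged.

\begin{thebibliography}{99}\small
\bibitem{ABHM} H.~Abdi, K.~Banihashem, M.~Hajiaghayi, and D.~Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.
\bibitem{AD} S.~Agrawal and N.~R. Devanur. Fast algorithms for online stochastic convex programming. In \emph{SODA}, 2015.
\bibitem{ASS} S.~Agrawal, M.~Shadravan, and C.~Stein. Submodular secretary problem with shortlists. In \emph{ITCS}, 2019.
\bibitem{AGT} N.~Alon, I.~Gamzu, and M.~Tennenholtz. Optimizing budget allocation among channels and influencers. In \emph{WWW}, 2012.
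\bibitem{ABGO} N.~Avigdor-Elgrabli, G.~Blocq, I.~Gamzu, and A.~Orda. Offline and online models of budget allocation for maximizing influence spread. arXiv preprint, 2015.
\bibitem{BMKK} A.~Badanidiyuru, B.~Mirzasoleiman, A.~Karbasi, and A.~Krause. Streaming submodular maximization: Massive data summarization on the fly. In \emph{KDD}, 2014.
\bibitem{BLM} S.~R. Balseiro, H.~Lu, and V.~Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Oper. Res.}, 71(1), 2023.
\bibitem{BHZ} M.~Bateni, M.~Hajiaghayi, and M.~Zadimoghaddam. Submodular secretary problem and extensions. \emph{ACM Trans. Algorithms}, 9(4), 2013.
\bibitem{BFFG} N.~Buchbinder, M.~Feldman, Y.~Filmus, and M.~Garg. Online submodular maximization: Beating 1/2 made simple. In \emph{IPCO}, 2019.
\bibitem{FNS} M.~Feldman, J.~Naor, and R.~Schwartz. Improved competitive ratios for submodular secretary problems. In \emph{APPROX}, 2011.
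\bibitem{HKMY} C.-C. Huang, N.~Kakimura, S.~Mauras, and Y.~Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. \emph{SIAM J. Discrete Math.}, 36(1), 2022.
\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.
\bibitem{KT} T.~Kesselheim and A.~T\"onnis. Submodular secretary problems: Cardinality, matching, and linear constraints. In \emph{APPROX}, 2017.
\bibitem{KK} M.~Klimm and M.~Knaack. Submodular welfare maximization with budget constraints in the random-order model. arXiv:2606.22520, 2026.
\bibitem{KMZ} N.~Korula, V.~Mirrokni, and M.~Zadimoghaddam. Online submodular welfare maximization: Greedy beats 1/2 in random order. In \emph{STOC}, 2015.
\bibitem{MYK} T.~Maehara, A.~Yabe, and K.~Kawarabayashi. Budget allocation problem with multiple advertisers: A game theoretic view. In \emph{ICML}, 2015.
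\bibitem{MZ} V.~Mirrokni and M.~Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In \emph{STOC}, 2015.
\bibitem{Soma} T.~Soma, N.~Kakimura, K.~Inaba, and K.~Kawarabayashi. Optimal budget allocation: Theoretical guarantee and efficient algorithm. In \emph{ICML}, 2014.
\end{thebibliography}

\appendix
\section{Additional details}
\begin{lemma}\label{lem:conc}
The time $\sigma$ defined in the proof of Lemma~\ref{lem:main} satisfies $\Pr[\sigma<T]\le2\varepsilon$.
\end{lemma}
\begin{proof}
The processes $\mathbf 1\{t_j>t\}/(1-t)$ are independent martingales on $[0,T]$, each with mean $1$ and variance $t/(1-t)$. Hence $N^i$ is a martingale with $N^i(0)\le B^i$, and by admissibility,
\[
\mathrm{Var}[N^i(T)]=\frac Tg\sum_j(o^i_j)^2\le2\delta(B^i)^2 .
\]
By Doob's maximal inequality, the probability that $N^i$ exceeds $(1+\varepsilon)B^i$ at some time in $[0,T]$ is at most $\mathrm{Var}[N^i(T)]/(\varepsilon B^i)^2\le2\delta/\varepsilon^2=2\varepsilon/M$. A union bound over the players completes the proof.
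\end{proof}

\end{document}
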